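# Exact and stable gradient updates in time independent of output size, without invertibility

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with $D$ outputs, a last hidden layer of size $d$ and $K$-sparse targets normally spends $O(Dd)$ operations per example on its output layer. For spherical losses, Vincent, de Brébisson and Bouthillier reduced this to $O(d^2+Kd)$ by keeping the weights in factored form. Their bound requires every step to be invertible. It also requires exact arithmetic: with bounded precision, the factors need so many repairs that the cost is again almost linear in $D$. We remove both restrictions. In exact arithmetic we handle arbitrary learning rates in worst-case time $O(Kd^2)$, and keep $O(d^2+Kd)$ on the runs that the earlier method can handle. On words of logarithmic length we obtain a proved error bound in amortized time $O(Kd^2)$, provided the dynamics stay bounded. For classification both costs are $O(d^2)$, whatever the output size. We also prove a matching lower bound: for $K\le d^{1-\gamma}$, the worst-case cost of exact updates is $\Theta(d^2\min\{K,\log_d D\})$. The algorithms extend to minibatches, momentum and weight decay.

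## 1 Introduction

Language models and recommender systems predict a few items out of a very large set. Their targets are sparse, but a gradient step changes every output weight. Vincent, de Brébisson and Bouthillier [1, 2] showed that this dense step can be performed implicitly when the loss is *spherical*, a family that includes squared error and spherical softmax. They write the weights as $W=VU$, absorb the dense part of the step in the small matrix $U$, and use $U^{-1}$ to modify a few rows of $V$. Later work designed further spherical losses for the same algorithm [3, 4]. We know of no published improvement to its guarantee.

The weak point is the inverse. Gradient descent forgets its past, so $U$ tends to a singular matrix, and one step can make it exactly singular. The available remedies are of two kinds:

- *Repairing the factorization* [2, Section 5] restores the conditioning of $U$, but each repair rewrites all $D$ rows of $V$.
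- *Lazy updating* [5] postpones the work on a row until the row is needed. This is cheap when the postponed steps have a closed form. Here they are non-commuting matrices, and black-box methods for products over intervals cannot reach constant overhead [6].

In this paper we postpone the steps and use linear algebra to bound the work that they can leave pending. Section 2 sets up the problem and states the results. Section 3 gives the exact algorithm, and Section 4 treats larger $K$ and other update rules. Section 5 gives the finite-precision algorithm, and Section 6 proves the lower bound. The work is theoretical and reports no experiments.

## 2 The problem

### 2.1 Setting and notation

The output is $o=Wh$, with $W\in\mathbb R^{D\times d}$ and $D\ge d\ge4$. The target $y$ is supported on a set $\mathcal K$ of at most $K$ indices, where $1\le K\le D$. A spherical loss has the form
$$L=\ell(q,\sigma,\mathcal K,o_{\mathcal K},y_{\mathcal K}),\qquad q=\|o\|^2,\quad \sigma=\mathbf 1^To .$$
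We assume that a routine evaluates $\ell$ and its derivatives in time $O(K)$. Write $\ell_q,\ell_\sigma$ for the first two partial derivatives. Let $z\in\mathbb R^D$ equal $\partial\ell/\partial o_{\mathcal K}$ on $\mathcal K$ and zero elsewhere. One training step is
$$\nabla_o=2\ell_q\,o+\ell_\sigma\mathbf 1+z,\qquad \nabla_h=W^T\nabla_o,\qquad W\leftarrow W-\eta\nabla_oh^T. \tag{1}$$
The layer must return $L$ and $\nabla_h$ before it sees the next example. As in [2], initialization is not counted.

**Notation.** Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. The $e_i$ are the standard basis vectors. The letters $x$ and $f$ denote row vectors.

### 2.2 The easy part: reduction to a sparse recursion

Put $p=d+1$ and
$$S=[W,\mathbf 1],\qquad G=S^TS,\qquad \bar h=\binom h0,\qquad \alpha=\binom{2\ell_qh}{\ell_\sigma}.$$
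Then $q=\bar h^TG\bar h$, $\sigma=e_p^TG\bar h$ and $\nabla_o=S\alpha+z$. The gradient $\nabla_h$ consists of the first $d$ entries of $G\alpha+S^Tz$. Update (1) becomes
$$S_t=S_{t-1}A_t+z_tg_t^T, \tag{2}$$
with $A_t=I-\eta\alpha\bar h^T$ and $g_t=-\eta\bar h$. Given $r=S^Tz$, we maintain the Gram matrix in time $O(p^2)$, essentially as in [2]:
$$G\leftarrow A^TGA+A^Trg^T+gr^TA+\|z\|^2gg^T. \tag{3}$$

It therefore suffices to implement a **round**: return $(S\bar h)_{\mathcal K}$, return $S^Tz$ for a $z$ supported on $\mathcal K$, and then perform (2). Reading a row of $S$ is a special case of the second query.

We allow $A_t$ to be any **light** matrix. This means either a matrix $I+uv^T$, or an invertible matrix supplied with its inverse, both having $O(p)$ nonzero entries. A light matrix can be applied to a vector in time $O(p)$. We write
$$P_{s,t}=A_{s+1}\cdots A_t,\qquad P_{t,t}=I.$$

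### 2.3 The hard part: singular and contracting steps

The method of [2] multiplies $U$ by $I-2\eta\ell_qhh^T$ and then uses the new inverse. It is undefined at a **singular step**, where $2\eta\ell_q\|h\|^2=1$. For squared error, this is the step that fits the current example exactly.

Smaller steps cause a second difficulty. Take squared error with $2\eta\|h\|^2=\theta\in(0,1)$ throughout, and suppose that the singular values of $U$ are kept above $2^{-w}$. Each step multiplies $|\det U|$ by $1-\theta$. Each repair resets a singular value to 1, so it multiplies $|\det U|$ by at most $2^w$. After $T$ steps and $R$ repairs,
$$2^{-wd}\le e^{-\theta T}2^{wR},\qquad\text{hence}\qquad R\ge\frac{\theta T}{w\ln2}-d .$$
A repair costs $\Theta(Dd)$. On long runs, the stabilized method of [2] thus spends $\Omega(\theta Dd/w)$ operations per example.

### 2.4 Results

All our algorithms are deterministic.

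**Theorem 1 (exact arithmetic).** *For every spherical loss and every sequence of learning rates, one can return $L$ and $\nabla_h$ and implicitly perform (1) with any one of the following worst-case costs per example:*

- *(a) $O(d^2+Kd\min\{d,1+n_{\rm sing}\})$, where $n_{\rm sing}$ is the number of singular steps so far. This is always $O(Kd^2)$.*
- *(b) $O((d^2+Kd)\log D)$.*
- *(c) $O(d^2\log_dD)$, if $K\le d^{1-\gamma}$ for a fixed $\gamma>0$.*

The bound of [2] is the case $n_{\rm sing}=0$ of (a).

For finite precision, let $\kappa\ge1$ and call a run **$\kappa$-bounded** if two conditions hold:

- The entries of $W_0$, $h$ and $z$, and the numbers $\eta,\ell_q,\ell_\sigma$, are at most $\kappa$ in absolute value.
- Every product of consecutive factors $I-2\eta\ell_qhh^T$ has norm at most $\kappa$.

The second condition is automatic when $0\le\eta\ell_q\|h\|^2\le1$. No lower bound on any singular value is assumed.

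We measure errors against the **reference run**, which evaluates (1) exactly, using the derivative values that the loss routine actually returned. For squared error these values are $\ell_q=1$, $\ell_\sigma=0$ and $z=-2y$, so the reference run is exact gradient descent on the supplied examples. For other losses, it is gradient descent with the derivatives of $\ell$ evaluated at the computed statistics.

**Theorem 2 (finite precision).** *Given $T$, $\kappa$ and $\varepsilon\in(0,1)$, let $w=\lceil\log_2(TD\kappa/\varepsilon)\rceil$. Consider a $\kappa$-bounded run of $T$ examples whose inputs and derivative values are $O(w)$-bit fixed-point numbers. With $O(Kd^2)$ amortized operations on $w$-bit words per example, one can compute $q$, $\sigma$, $o_{\mathcal K}$ and $\nabla_h$ within $\varepsilon$ of the reference run at every step. A row of $W$ can be read with the same accuracy and cost. This accuracy is also attainable at the worst-case costs (b) and (c), counted in word operations.*

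**Theorem 3 (lower bound).** *Every deterministic real RAM algorithm for exact updates has worst-case cost*
$$\Omega\big(d^2\min\{K,\,1+\log_{Kd}D\}\big)$$
*per example. This holds for squared error, with $W_0=0$, $\eta=1/2$ and $\|h\|^2\le2$.*

Thus $Kd^2$ is the best worst-case bound that is independent of $D$. In particular, no algorithm attains $O(d^2+Kd)$ for general $K$ once singular steps are allowed. For $K\le d^{1-\gamma}$, Theorems 1 and 3 match at every output size and give $\Theta(d^2\min\{K,\log_dD\})$.

## 3 An exact algorithm that tolerates singular steps

We express the rows of $S$ in a moving basis. A singular step makes the basis vectors dependent, and we then discard the *youngest* vector in the dependency. This is the elder rule of persistent homology, in the form used for annotations by Dey, Fan and Wang [7]. We show that it can be applied lazily, with at most $p$ substitutions pending for any row.

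### 3.1 Updating the basis

We keep an invertible $p\times p$ matrix $U$ and its inverse, both initially $I$. The row positions of $U$ are called *slots*, and each slot is occupied by a *label*. Labels are ordered by age, the initial ones arbitrarily. A label is *live* until it is evicted from its slot, and *dead* afterwards.

A label $\lambda$ created at time $s$ receives the row $f$ of $U$ in its slot. At every later time $t$, whether live or dead, it denotes the vector $f_\lambda=fP_{s,t}$. Our invariant is that the rows of $U$ are the vectors of the live labels.

If $A$ is invertible, we set $U\leftarrow UA$ and $U^{-1}\leftarrow A^{-1}U^{-1}$, in time $O(p^2)$.

Otherwise $A=I+uv^T$ with $v^Tu=-1$, so $v^TA=0$. The nonzero row vector $c=v^TU^{-1}$ then satisfies $cUA=0$. Let $\lambda_k$ be the label in slot $k$. Among the slots with $c_k\ne0$, let $i$ be the one with the youngest label. We evict $\lambda_i$ and record with it the relation
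$$f_{\lambda_i}=-\sum_{k\ne i}\frac{c_k}{c_i}f_{\lambda_k}. \tag{4}$$
This relation holds after the step, hence at all later times, and its right side involves only older labels. We then set
$$U_{\rm new}=UA+e_iv^T \tag{5}$$
and create a new label in slot $i$.

**Proof that (5) preserves the invariant.** The rows other than row $i$ are multiplied by $A$, as required. Moreover,
$$U_{\rm new}=U\big(I+(u+U^{-1}e_i)v^T\big),\qquad 1+v^T(u+U^{-1}e_i)=c_i\ne0 .$$
So $U_{\rm new}$ is invertible, and the Sherman–Morrison formula gives its inverse in time $O(p^2)$. ∎

### 3.2 Bookkeeping: refreshing a row

For row $j$ we store coefficients $x_j\in\mathbb R^p$ and the list $\lambda_1,\dots,\lambda_p$ of labels that were live at its last visit. The row equals $\sum_ix_{ji}f_{\lambda_i}$. By the definition of $f_\lambda$, this stays true while the row is not visited. Initially $x_j$ is row $j$ of $S_0$.

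To **refresh** the row, go through the dead labels of its list from youngest to oldest, and eliminate each one using its relation (4). Then replace the list by the current one.

**Proof that a refresh is correct and costs $O(p(1+r))$, where $r\le p$ is the number of dead labels in the list.** Let $s$ be the time of the last visit, and let $\lambda$ be a listed label that has since died. A label $\lambda'$ in its relation is older than $\lambda$, so it already existed at time $s$. It was still live when $\lambda$ died, so it was live at time $s$. Hence $\lambda'$ is in the row's list, in the slot named by the relation.

Each substitution is therefore one operation on a vector of length $p$. It adds weight only to older labels, so an eliminated label never returns. At the end, only live labels have nonzero coefficients, and the row equals $x_jU$. Finding and sorting the dead labels costs $O(p+r^2)$. ∎

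### 3.3 Putting the pieces together

**Algorithm 1: one exact round**

| Step | Operation | Cost |
|---|---|---|
| 1 | Refresh the rows in $\mathcal K$ | $O(Kp\min\{p,1+n_{\rm sing}\})$ |
| 2 | Return $x_j(U\bar h)$ for $j\in\mathcal K$ | $O(p^2+Kp)$ |
| 3 | Return $z^TS=(\sum_jz_jx_j)U$ | $O(p^2+Kp)$ |
| 4 | Update $U$, $U^{-1}$ and the labels | $O(p^2)$ |
| 5 | Refresh the rows in $\mathcal K$ again | $O(Kp)$ |
| 6 | Add $z_j(g^TU^{-1})$ to $x_j$ for $j\in\mathcal K$ | $O(p^2+Kp)$ |

Exactly one label dies at each singular step, and none dies otherwise. This gives the costs of steps 1 and 5 and proves Theorem 1(a).

## 4 Generalizing to many targets and to other update rules

### 4.1 An algorithm without divisions

For large $K$, the target rows should share their matrix–vector products. We arrange this by keeping a few static tables and rebuilding them in the background, following the dynamization technique of [8, 9].

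Fix an integer $\beta\ge2$, put $n_k=p\beta^k$, and let $N\ge0$ be least with $n_N\ge D$. At time $t$ define
$$s_k=\max\{0,(\lfloor t/n_k\rfloor-1)n_k\}.$$
Then $s_N\le\dots\le s_0\le t$ and $t-s_k<2n_k$. Unrolling (2) gives
$$S_t=\sum_{k=0}^NV_kP_{s_k,t}+\sum_{s_0<s\le t}z_sg_s^TP_{s,t}, \tag{6}$$
where
$$V_N=S_{s_N},\qquad V_k=\sum_{s_{k+1}<s\le s_k}z_sg_s^TP_{s,s_k}\quad(k<N).$$

**Answering the queries.** For each $k$, maintain $P_{s,t}$ for the last two multiples $s$ of $n_k$, at cost $O(p^2)$ per round. Each term of the first sum in (6) then contributes to either query in time $O(p^2+Kp)$.

The second sum has fewer than $2p$ terms. We maintain its vectors $g_s^TP_{s,t}$ directly. To query it, we mark the rows in $\mathcal K$ and scan the supports of its $z_s$. This also costs $O(p^2+Kp)$.

**Rebuilding the tables.** At each multiple $t$ of $p$, save two $p\times p$ matrices for the block just completed: its product $P_{t-p,t}$, and the matrix with rows $g_s^TP_{s,t}$ for $t-p<s\le t$. A backward sweep over the blocks in $(s_{k+1},s_k]$ then produces all the vectors $g_s^TP_{s,s_k}$, using two matrix products per block. Each vector is added to at most $K$ rows of a new table. Time stamps make it unnecessary to clear the table first.

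If a matrix product costs $O(p^\omega)$, building $V_k$ for $k<N$ costs $O(n_{k+1}(p^{\omega-1}+Kp))$. The table used during the period $[in_k,(i+1)n_k)$ depends only on rounds up to $(i-1)n_k$. Its construction can therefore be spread evenly over the preceding period.

The next $V_N$ is the current one times a $p\times p$ product, plus a sum of the same kind over $n_N$ rounds. It costs $O(Dp^2+n_N(p^2+Kp))$, which we spread over $n_N\ge D$ rounds.

The worst-case cost of a round is thus
$$O\Big((1+\log_\beta D)\big(p^2+\beta(p^{\omega-1}+Kp)\big)\Big).$$
Taking $\beta=2$ and $\omega=3$ proves Theorem 1(b). For (c), take $\beta=\lceil d^{\min\{\gamma,1/6\}}\rceil$ and Strassen's exponent $\omega=\log_27<3-1/6$ [10]. ∎

### 4.2 Momentum and minibatches

**Momentum and weight decay.** Consider
$$M\leftarrow\mu M+\nabla_oh^T,\qquad W\leftarrow(1-\delta)W-\eta M,$$
with $\mu\ne0$ and $\delta\ne1$. Use the state $S=[W,M,\mathbf 1]$. Scaling $M$, adding the gradient and updating $W$ are three rounds with light matrices.

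**Minibatches.** For $m$ examples, first answer all queries in $m$ rounds with $A=I$ and $g=0$. The dense part of the update has the form $I+\sum_{i\le r}u_iv_i^T$ with $r\le\min\{m,p\}$. If $m>p$, we obtain this form by summing the $m$ terms explicitly.

Give $S$ another $p$ columns, initially zero, and pad the vectors with zeros. Apply $I+u_ie_{p+i}^T$ for every $i\le r$, which stores $Su_i$ in a spare column. Then apply $I+e_{p+i}(v_i-e_{p+i})^T$ for every $i\le r$, which adds $Su_iv_i^T$ and clears that column. Another $m$ rounds add the sparse terms.

A minibatch thus takes $O(m)$ rounds, so the bounds $O(Kd^2)$, (b) and (c) hold per example. The same device applies an arbitrary $p\times p$ matrix in $2p$ rounds. For $m\ge d$, these bounds therefore cover any rule that also multiplies $S$ on the right by a matrix computed from $G$ in time $O(d^3)$. An example is a step along $M\phi(M^TM)$ for a fixed polynomial $\phi$.

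## 5 Guaranteeing numerical stability

Algorithm 1 divides by numbers that may be tiny, so Theorem 2 needs a different method.

In a $\kappa$-bounded run, $A_t$ is block triangular, with diagonal blocks $I-2\eta\ell_qhh^T$ and $1$. The off-diagonal block of $P_{s,t}$ is a sum of at most $T$ terms, each a vector $-\eta\ell_\sigma h^T$ times a bounded product. Also, $S_t=S_0P_{0,t}+\sum_{s\le t}z_sg_s^TP_{s,t}$. We can therefore fix a number
$$2TD\le B\le(TD\kappa)^{O(1)}$$
that bounds the norms of all $P_{s,t}$, $S_t$, $\bar h$, $\alpha$, $g$ and $z$. The analysis uses only this bound, so it also applies to the rules of Section 4.2 whenever their rounds satisfy such a bound. All exponents written $O(1)$ are absolute constants.

### 5.1 Accumulation of rounding errors

We compute each matrix or vector product exactly in integer arithmetic, and then round it to a fixed grid. This includes Strassen's algorithm, whose intermediate values need only $O(\log p)$ extra bits.

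**Lemma 4.** *Suppose that all consecutive products of $F_1,\dots,F_n$ have norm at most $C\ge1$. Evaluate $F_1\cdots F_n$ with any bracketing, adding an error of norm at most $\delta\le1/(nC)$ at each multiplication. Then the final error is at most $2nC^2\delta$.*

*Proof.* Expand the computed value. There is one term for each set of pairwise non-nested multiplications, in which those subproducts are replaced by their error matrices. A term with $k$ errors contains at most $k+1$ exact consecutive products, so its norm is at most $C(C\delta)^k$. The terms with $k\ge1$ total at most $C((1+C\delta)^n-1)\le2nC^2\delta$. ∎

Let $\rho$ be a power of two within a factor two of $\varepsilon/B^{C_0}$, where $C_0$ is a sufficiently large constant. In particular,
$$\rho\le\frac1{54p^2B^2}. \tag{7}$$
By Lemma 4, $O(w)$ bits suffice for every computed product $\tilde P_{s,t}$ to satisfy
$$\|\tilde P_{s,t}-P_{s,t}\|_F\le\rho^2. \tag{8}$$
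The same holds for the vectors $g_s^TP_{s,t}$.

We also use the following **propagation bound**. Suppose that a row, or all of $S$, is advanced through time in at most $T$ stages. Suppose that each stage adds an error of at most $B^{O(1)}\rho$, provided the error so far is at most 1. By linearity, the total error is the sum of the stage errors, each multiplied by an exact $P_{s,t}$. By induction, it is at most $TB\cdot B^{O(1)}\rho=B^{O(1)}\rho\le1$. The same argument applies to (3), where errors are multiplied by $P_{s,t}^T$ and $P_{s,t}$.

In Section 4.1, the propagation bound controls $V_N$. Every other table entry and every answer is obtained from $V_N$, the inputs and the quantities in (8) by a bounded number of layers of sums and products. So all answers, and then $G$, have error $B^{O(1)}\rho$. This proves the last sentence of Theorem 2.

To remove the dependence on $D$, we store each row as its value $x$ at its last visit, together with the time $s$ of that visit. We must then approximate $xP_{s,t}$ in time $O(p^2)$, however old $s$ is.

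### 5.2 Products over short intervals

Now let $\beta=\lceil p^{1/6}\rceil$ and $n_i=p\beta^i$. Put $n=n_{18}\ge p^4$, and call the multiples of $n$ **checkpoints**.

For each level $i<18$ and each multiple $s\le t$ of $n_i$, we store $\tilde P_{s,s'}$. Here $s'$ is the smaller of two times: the first multiple of $n_{i+1}$ after $s$, and the last multiple of $n_i$ up to $t$.

When $t$ reaches a multiple of $n_i$, at most $\beta$ matrices of level $i$ must be multiplied by $\tilde P_{t-n_i,t}$. For $i=0$ this factor is accumulated round by round. For $i>0$ it is available from level $i-1$. The work is $O(\beta p^{\log_27})=O(p^3)$ once in $n_i\ge p$ rounds, so the 18 levels cost $O(p^2)$ amortized.

From any time $s$, fewer than $p$ single steps and at most one stored matrix per level lead to $t$, to a checkpoint, or to the last multiple of some $n_i$. From the last multiple of $n_i$, for any $i\le18$, one matrix per lower level and fewer than $p$ single steps lead to $t$. Applying all of these to a vector costs $O(p^2)$.

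It remains to pass from an arbitrary checkpoint to the latest one.

### 5.3 Products over long intervals

The idea is to express a product that starts later through one that starts earlier. We do so only when a regularized least-squares problem certifies that this is safe.

For times $b\le a<t$, define
$$J(X)=\|\tilde P_{a,t}-X\tilde P_{b,t}\|_F^2+\rho^4\|X\|_F^2 .$$
The pair $(a,b)$ **passes** at time $t$ if $\min J\le\rho^2$. In that case the minimizer has norm at most $1/\rho$ and residual at most $\rho$. Round it with error at most $\rho^2$. By (7) and (8), the resulting **certificate** $X$ satisfies
$$\|X\|\le2/\rho,\qquad \|P_{a,t}-XP_{b,t}\|\le4\rho. \tag{9}$$

**Lemma 5.** *Let $N=5p+1$. For any times $b_N\le\dots\le b_0<t$, some pair $(b_k,b_{k+1})$ passes at time $t$.*

*Proof.* Put $C_k=P_{b_k,t}$ and $\Lambda=1/(9p\rho^2)$. We first show that the pair $(b_k,b_{k+1})$ passes if
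$$C_k^TC_k\preceq\Lambda\,(\rho^4I+C_{k+1}^TC_{k+1}). \tag{10}$$
With exact matrices in place of the computed ones, the minimum of $J$ is
$$\rho^4\operatorname{tr}\big[C_k(\rho^4I+C_{k+1}^TC_{k+1})^{-1}C_k^T\big]\le\rho^4p\Lambda=\rho^2/9 .$$
Its minimizer $X$ has $\|X\|_F\le1/(3\rho)$. For the computed matrices, (8) then gives
$$\sqrt{J(X)}\le\rho/3+\rho^2(1+\|X\|)\le\rho .$$

Now suppose that (10) fails for every $k<N$, and define
$$H_k=\rho^4I+\sum_{i=k}^NC_i^TC_i .$$
For $i\ge k+1$ we have $C_i=P_{b_i,b_{k+1}}C_{k+1}$. Hence
$$H_{k+1}\preceq NB^2(\rho^4I+C_{k+1}^TC_{k+1}).$$
Since (10) fails, $H_{k+1}^{-1/2}C_k^TC_kH_{k+1}^{-1/2}$ has an eigenvalue larger than $\Lambda/(NB^2)$. By (7), this is at least $1/\rho$. Thus $\det H_k\ge\rho^{-1}\det H_{k+1}$, and
$$\det H_0\ge\rho^{-N}\rho^{4p}=\rho^{-p-1}.$$
But $\|H_0\|\le1+(N+1)B^2\le1/\rho$, so $\det H_0\le\rho^{-p}$. This is a contradiction. ∎

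The number $N$ depends on neither the length of the run nor the precision. Determinant arguments of this kind are used in online row sampling [11]. The hierarchy below is related to Simon's factorization forests [12], and to their version for matrices [13], whose height is bounded using exact rank. Lemma 5 replaces exact rank by a criterion that survives rounding.

**Bookkeeping.** Let $\bar t$ be the latest checkpoint. We keep checkpoints
$$0=b_N\le\dots\le b_0=\bar t,$$
called *anchors*, and the products $\tilde P_{b_k,\bar t}$. Initially all anchors are 0. Each interval $(b_{k+1},b_k]$ is partitioned into *segments* of height $k$. For a segment $(a,a']$ of height $k$ we store:

- a certificate for the pair $(a,b_{k+1})$ at time $a'$, filed under $a$ together with $k$;
- for each checkpoint $s\in(a,a']$, the endpoint $a'$ and the matrix $\tilde P_{s,a'}$.

**Algorithm 2: work at a new checkpoint $t$**

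| Step | Operation | Cost |
|---|---|---|
| 1 | Multiply every anchor's product by $\tilde P_{t-n,t}$ | $O(p^4)$ |
| 2 | Find $k<N$ such that $(b_k,b_{k+1})$ passes, with its certificate | $O(p^6)$ |
| 3 | Make $(b_k,t]$ a single segment of height $k$, and compute its matrices $\tilde P_{s,t}$ by a backward sweep | $O(p^4)$ amortized |
| 4 | Set $b_0,\dots,b_k$ to $t$ and their products to $I$ | $O(p^3)$ |

**Proof that Algorithm 2 maintains the structure at these costs.** Step 2 succeeds by Lemma 5. An anchor $b_{i+1}$ moves only when step 3 has removed all segments of height $i$. So every surviving certificate still refers to the correct anchor. Certificates are never used to compute the matrices $\tilde P$, so (8) continues to hold.

Each of the $N$ tests solves a $p\times p$ linear system with $p$ right-hand sides and $O(w)$-bit entries. Fraction-free elimination [14] does this exactly, in $O(p^3)$ operations on integers of $O(pw)$ bits. The exact evaluation of $J$ has the same cost. With schoolbook arithmetic, a test takes $O(p^5)$ word operations.

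Step 3 uses one matrix product per checkpoint in the new segment. Every old checkpoint in it previously belonged to a segment of height less than $k$. Each checkpoint is therefore swept at most $N$ times during the entire run. ∎

Checkpoints are at least $p^4$ rounds apart, so Algorithm 2 costs $O(p^2)$ amortized per round.

**Proof that three matrix–vector products reach the latest checkpoint.** Let $s$ be a checkpoint and let $a$ be the right end of its segment, with $a=0$ if $s=0$. If $a=\bar t$, the required product is stored. Otherwise, let $(a,a']$ be the next segment, with height $k$ and certificate $X$. Then
$$P_{s,\bar t}-P_{s,a}XP_{b_{k+1},\bar t}=P_{s,a}\big(P_{a,a'}-XP_{b_{k+1},a'}\big)P_{a',\bar t}.$$
By (9), the right side has norm at most $4B^2\rho$. We multiply $x$ successively by $\tilde P_{s,a}$, $X$ and $\tilde P_{b_{k+1},\bar t}$. The errors in (8) and the roundings have size at most $\rho^2$, and $X$ amplifies them by at most $2/\rho$. The result is within $O(B^2\rho)(1+\|x\|)$ of $xP_{s,\bar t}$. ∎

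### 5.4 Putting the pieces together

In round $t$, advance each row $j\in\mathcal K$ to time $t-1$ by Sections 5.2 and 5.3, at cost $O(p^2)$ per row. Answer both queries from these rows. Then store $x_jA_t+z_jg_t^T$ with time $t$, and update $G$ and the stored products. The amortized cost is $O(Kp^2)$.

Each stage in the life of a row is a single round, a stored product, or the triple product above. While the row has norm at most $B+1$, each stage adds an error of at most $B^{O(1)}\rho$. The propagation bound therefore gives error $B^{O(1)}\rho$ for all rows, then for $G$, and then for all returned values. For large enough $C_0$, this is at most $\varepsilon$.

Outside the exact tests, whose cost was counted separately, all numbers have magnitude $(B/\rho)^{O(1)}$ and occupy $O(1)$ words. This proves Theorem 2. ∎

## 6 A matching lower bound

Our model is a deterministic real RAM. An instruction copies or outputs a number, performs $+,-,\times$ or $\div$, or makes a comparison. It reads at most two real cells. Addresses and branches depend on real data only through comparisons. Suppose that every example takes at most $\tau$ instructions.

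The proof combines epochs of decreasing length, as in Fredman and Saks [15], with dimension counting, as in lower bounds for dynamic algebraic problems [16]. A mixed second derivative shows that the costs of the epochs add up.

### 6.1 The hard sequence

For squared error with $\eta=1/2$, the update is $W\leftarrow W(I-hh^T)+yh^T$. Put $n=\lfloor d/2\rfloor$ and use the first $2n$ columns, as two blocks of $n$. There are $E\le K$ epochs. Epoch $k$ has its own set $\mathcal J_k$ of $N_k$ rows, and consists of three phases.

1. **Write.** For each $j\in\mathcal J_k$ and $i\le n$, present $h=e_{n+i}/2$ and $y=\xi_{ji}e_j$. Afterwards row $j$ is $(0,x_j)$, where $x_{ji}$ is a fixed nonzero multiple of $\xi_{ji}$. We take $x^{(k)}=(x_j)_{j\in\mathcal J_k}$ as free parameters. Let $t_k$ be the end of this phase.
2. **Rotate.** Present $n$ examples with $y=0$, with $h$ in the second block and $\|h\|^2=2$. These reflections multiply the second block by an orthogonal matrix $Z_k$.
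3. **Fold.** For each $i\le n$, present $h=(e_i-e_{n+i})/\sqrt2$ and then $h=e_{n+i}$, both with $y=0$. This sends every row $(x,x')$ to $((x+x')/2,0)$.

Every orthogonal matrix of determinant $(-1)^n$ is a product of $n$ reflections. By Sard's theorem, the map from the $n$ normals to their product is a submersion somewhere, so it has a local analytic section. We may thus let $Z_k$ range over an open piece of the orthogonal group, with coordinates $\zeta_k\in\mathbb R^{n(n-1)/2}$ and normals analytic in $\zeta_k$.

The final example has $h=0$ and $y=\sum_ke_{j_k}$, where $j_k\in\mathcal J_k$ will be chosen below. The first block of $\nabla_h^T$ is then
$$-\sum_{k=1}^E2^{k-E}x_{j_k}Z_k. \tag{11}$$

Let $L_k$ be the number of examples after $t_k$ and before the final one. Working backwards from $k=E$, choose $N_k=2\tau L_k+1$. Then $L_E=3n$ and
$$L_{k-1}=3n+nN_k+L_k\le4n\tau L_k .$$
Defining $L_0$ by the same formula gives $\sum_kN_k\le L_0\le(2d\tau)^{E+1}$. So the construction fits whenever
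$$(2d\tau)^{E+1}\le D. \tag{12}$$

### 6.2 Proof that the final example reads at least $E\binom n2$ cells

**Fixing the control flow.** An analytic function on an open box either vanishes identically or has a constant nonzero sign on a smaller box. Apply this to each comparison in turn, for all of the finitely many choices of $j_1,\dots,j_E$. We obtain a box of parameters on which all branches and addresses are fixed. On this box, every cell's content is an analytic function of the parameters. Fix a point of the box, at which all derivatives will be evaluated.

**Choosing the rows.** Consider the cells that are read, before being overwritten, during the $L_k$ examples after $t_k$. Let $R_k$ be the vector of their contents at time $t_k$. It has at most $2\tau L_k<N_k$ entries, and it does not depend on $\zeta_k,\dots,\zeta_E$. Let $\mathcal N_k$ be the kernel of $\partial R_k/\partial x^{(k)}$. Its codimension is less than $N_k$.

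For some $j_k\in\mathcal J_k$, the projection of $\mathcal N_k$ to the coordinates $x_{j_k}$ is onto $\mathbb R^n$. Otherwise, every $j$ would supply a nonzero linear form in $x_j$ alone that vanishes on $\mathcal N_k$. These $N_k$ forms would be independent, contradicting the codimension. Use these rows $j_k$ in the final example.

**Counting the cells.** Let $c_1,\dots,c_r$ be the previously stored values that the final example reads, so that $r\le2\tau$. The output (11) is an analytic function $F(c_1,\dots,c_r)$.

Suppose that $r<E\binom n2$. Then there is a nonzero direction $\dot\zeta=(\dot\zeta_1,\dots,\dot\zeta_E)$ with $\partial_{\dot\zeta}c_i=0$ for all $i$. Let $k$ be the first index with $\dot\zeta_k\ne0$, and take any $\dot x\in\mathcal N_k$. We claim that $\partial_{\dot x}\partial_{\dot\zeta}c_i=0$ for every $i$. There are two cases.

- If $c_i$ was last written by time $t_k$, it does not depend on $\zeta_k,\dots,\zeta_E$. So $\partial_{\dot\zeta}c_i$ vanishes identically.
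- Otherwise $c_i$ is a function of $R_k$ and of inputs after $t_k$, and depends on $x^{(k)}$ only through $R_k$. The equality $\partial_{\dot x}R_k=0$ persists as we move along $\dot\zeta$. So $\partial_{\dot x}c_i=0$ along that line.

The chain rule now gives
$$\partial_{\dot x}\partial_{\dot\zeta}F=\sum_iF_i\,\partial_{\dot x}\partial_{\dot\zeta}c_i+\sum_{i,i'}F_{ii'}\,\partial_{\dot x}c_i\,\partial_{\dot\zeta}c_{i'}=0 .$$
By (11), the same derivative equals $-2^{k-E}\dot x_{j_k}\dot Z_k$, where $\dot Z_k=\partial_{\dot\zeta}Z_k\ne0$. Since $\dot x_{j_k}$ can be any vector of $\mathbb R^n$, this is a contradiction. Hence $2\tau\ge E\binom n2$. ∎

### 6.3 Choosing the number of epochs

If $\tau\ge Kd^2$, Theorem 3 holds. Otherwise $2d\tau\le(Kd)^4$. When $D\ge(Kd)^8$, the choice
$$E=\min\{K,\lfloor\tfrac14\log_{Kd}D\rfloor-1\}$$
satisfies (12) and gives the stated bound.

When $d\le D<(Kd)^8$, we need only $\tau=\Omega(d^2)$. Write an arbitrary $d\times d$ block of $W$ as in phase 1, and then present $y=0$ with a variable $h$. On a box with fixed control flow, the answer $2W^TWh$ is an analytic function of $h$ and the stored values read. Differentiating in $h$ shows that $W^TW$ is an analytic function of those values. At an invertible block, the map $W\mapsto W^TW$ has rank $d(d+1)/2$. So $2\tau\ge d(d+1)/2$, which completes the proof of Theorem 3. ∎

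## 7 Conclusion and open questions

With a bounded number of targets per example, spherical losses can be trained in $O(d^2)$ operations per example without any invertibility assumption. This holds in exact arithmetic for all learning rates, and on words of logarithmic length for bounded runs. With more targets, singular steps have an unavoidable worst-case price, which we determined for $K\le d^{1-\gamma}$.

The constants in Sections 5.2 and 5.3 are large. The method of Section 4.1 with $\beta=2$ uses only ordinary products and is the natural one to implement. Two theoretical questions remain. The $D$-independent bound of Theorem 2 is amortized, and we do not know whether it can hold in the worst case. Theorem 3 concerns worst-case exact computation, so it leaves open whether amortized time $O(d^2+Kd)$ is possible for all $K$, either with singular steps or in finite precision.
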